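# Which Graph Filter Controllers Can Flocking Robots Retrain Independently?

Claude

*Autonomous unpublished manuscript*

## Abstract

Convexified graph neural networks allow each robot in a swarm to retrain its own copy of a controller online. The copies then drift apart, and controllers that work when shared may fail when mixed. This paper determines which classes of linear controllers can be mixed. We study velocity alignment on a fixed connected graph, under scalar $K$-hop filters with positive frequency response, where the shift operator may be any shifted and scaled Laplacian. A compact class can be mixed, with a margin and suitable local gains, if and only if it can be rescaled into an ellipsoid of positive filters. Such an ellipsoid is a ball of a reproducing kernel Hilbert space. Failure is always witnessed by an unweighted unit disk graph. For a norm constraint on the parameters, and in the worst case over affine parametrizations, independent retraining shrinks the safe radius by exactly the Banach–Mazur distance to Euclidean space. Consequently, for even $K\ge6$, the relative disagreement between responses that can always be tolerated lies between $1/\sqrt{K+1}$ and $2/\sqrt K$. These last two results also hold for the plain Laplacian.

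## 1 Introduction

Robots in a swarm act on data relayed by their neighbors, so Graph Neural Networks (GNNs) are natural models for their controllers [Tolstaya et al., 2020]. To adapt such controllers at testing time, [Cohen and Agmon, 2021] relax the class of GNNs to a convex one, using a Reproducing Kernel Hilbert Space (RKHS) and a nuclear norm constraint. Each robot then runs gradient descent on its own loss and its own copy of the parameters.

Nothing in that update (their Equation (35)) keeps the copies equal. The swarm therefore executes a mixture of controllers, and a mixture can fail even when all of its components work. Section 7 exhibits six robots on a line, using three individually correct controllers, that all compute zero acceleration at velocities $7,6,4,3,1,0$. This raises our question: **within which classes of controllers may robots retrain independently without losing the flock?**

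We answer it for velocity alignment by scalar filters with positive response, on fixed connected graphs. The answer is a ball of an RKHS on frequency responses. Thus the type of constraint that was adopted to make training tractable is also the one that independent retraining requires.

- We first characterize the compact classes that are safe, with a margin and up to local gains, for all shifted and scaled Laplacians. They are those that can be rescaled into an ellipsoid of positive filters. Every other class, after an arbitrarily small enlargement, diverges on the visibility graph of some robots in the plane (Theorem 1).
- We then price every norm constraint. If all filters in the unit ball are positive, the ball of radius $1/d$ is safe, where $d$ is the Banach–Mazur distance to Euclidean space. No larger radius works for all affine parametrizations (Theorem 2). This determines the worst-case tolerable disagreement among $K$-hop filters up to a factor of about two (Corollary 1).
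- Finally, we find the exact critical radius for a nonlinear controller, in which a Gaussian kernel model corrects a fixed filter (Theorem 3).

The main step is geometric. We show that an obstruction given by an arbitrary signed symmetric matrix can be reproduced by an unweighted unit disk graph (Lemma 4).

## 2 Related Work

[Cohen and Agmon, 2021] build on the convexified convolutional networks of [Zhang et al., 2017], and [Cohen et al., 2026] extend the approach to message passing. Their guarantees concern optimization and generalization. [Gao et al., 2022] retrain a linear filter online, average its parameters among neighbors, and bound the tracking error of those parameters.

For the closed loop, [Gama and Sojoudi, 2022] give a sufficient stability condition for a shared GNN, while [Fallin et al., 2025] and [Song et al., 2025] analyze particular online update laws. A frozen mixture of filters is a node-variant graph filter [Segarra et al., 2017], whose open-loop sensitivity to graph perturbations is studied by [Gama et al., 2022]. Size-independent certificates for heterogeneous networks appear in [Lestas and Vinnicombe, 2006; Pates and Mallada, 2019]. To our knowledge, no earlier work characterizes the mixable classes of multi-hop filters.

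Several of our tools are borrowed. Lemma 1 uses the standard estimate for gradient descent with relative errors [Polyak, 1987]. Lemma 2 follows the lossless quadratic separation arguments of robust control [Megretski and Treil, 1993; Iwasaki and Hara, 1998; Ball et al., 2015]. It recovers a matrix from Gram data, as do [Bousselmi et al., 2024]. Hilbert space factorization also governs the related norms of Schur multipliers [Pisier, 2001]. The counterexamples produced by such arguments are arbitrary matrices or operators, which need not describe any swarm. Lemma 4 closes this gap. Its use of weak couplings to create an effective matrix is in the spirit of perturbation gadgets [Kempe et al., 2006].

**Notations.** We write $[n]=\{1,\dots,n\}$. The Euclidean and Frobenius norms are $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and the nuclear norm is $\|\cdot\|_*$. The all-ones vector is $\mathbf 1$, and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. We set $\pi(\lambda)=(1,\lambda,\dots,\lambda^K)^T$ and $\pi(\infty)=(0,\dots,0,1)^T$. A vector $h\in\mathbb R^{K+1}$ is identified with the polynomial $h(\lambda)=h^T\pi(\lambda)$. Likewise, $\Phi(\lambda)=\Phi\pi(\lambda)$ for a matrix $\Phi$ with $K+1$ columns.

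## 3 GNN Controllers - Background

A *network* is a connected undirected graph on $n\ge2$ robots, with positive edge weights and Laplacian $L$, together with a graph shift operator (GSO)

$$S=\alpha I+\beta L,\qquad \alpha\in\mathbb R,\quad \beta\ne0. \tag{1}$$

This covers the Laplacian, its Chebyshev rescaling, the consensus matrix $I-\varepsilon L$, and the adjacency matrix of a regular graph. In a *disk network*, the robots occupy distinct points of $\mathbb R^2$, two robots are adjacent exactly when their distance is at most $1$, and all weights equal $1$.

### 3.1 Flocking Model

The rows of $V\in\mathbb R^{n\times F}$ are the velocities. The robots measure the relative velocities $X=LV$. After $K$ exchanges, robot $i$ holds its *aggregation sequence* $Z_i\in\mathbb R^{(K+1)\times F}$, whose rows are $[S^kX]_i$ for $0\le k\le K$. An Aggregation GNN (A-GNN) maps $Z_i$ to an acceleration $u_i$, the $i$th row of $U$. With sampling period $\tau>0$,

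$$V^{t+1}=V^t+\tau U^t.$$

We model velocity alignment only, without collision avoidance. Until Section 5, the network is fixed, the activation is linear and the taps are scalar. Thus $u_i=-h_i^TZ_i$ for a filter $h_i\in\mathbb R^{K+1}$.

For a square matrix $B$, let $T(B)=T(B;h_1,h_2,\dots)$ be the matrix whose $i$th row is the $i$th row of $h_i(B)$. Then

$$V^{t+1}=\big(I-\tau\,T(S;h_1^t,\dots,h_n^t)\,L\big)V^t. \tag{2}$$

### 3.2 Independent Retraining

Let $K\ge2$ be even. The *positive filters* form the open convex cone

$$\mathcal P_K=\{h: h^T\pi(\lambda)>0\text{ for all }\lambda\in\mathbb R\cup\{\infty\}\}.$$

These are the polynomials of degree exactly $K$ that are positive on $\mathbb R$. When shared by all robots, each of them aligns the velocities on every network for small $\tau$.

A class $\mathcal C$ *flocks* on a network if, for all sufficiently small $\tau$, the velocities in (2) converge to a common limit for every $V^0$ and every choice of $h_i^t\in\mathcal C$.

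A fixed assignment $h_1,\dots,h_n$ *diverges* if $T(S)L$ has a real eigenvalue $-s<0$. In that case, for every $\tau$, some nonconstant velocity profile is multiplied by $1+\tau s$ at each step.

A *rescaling* of $\mathcal C$ is a class $\{c(h)h:h\in\mathcal C\}$ with gains $c(h)>0$. A robot can apply such a gain without communicating.

## 4 Safe Classes of Controllers

Section 4.1 shows that balls of positive filters in an RKHS flock. Section 4.2 extracts an algebraic obstruction from any class that cannot be rescaled into such a ball. Section 4.3 realizes that obstruction in the plane, and Section 4.4 derives the main theorems.

### 4.1 Kernel Balls

For $g\in\mathbb R^{K+1}$ and $\Phi\in\mathbb R^{p\times(K+1)}$, define the *kernel ball*

$$\mathcal B(g,\Phi)=\{g+\Phi^Ta:\|a\|\le1\}.$$

It is the unit ball of the RKHS with kernel $\Phi(\lambda)^T\Phi(\lambda')$, translated by $g$. Kernel balls are exactly the ellipsoids of filters, degenerate ones included. If $\mathcal B(g,\Phi)\subset\mathcal P_K$, then $\|\Phi(\lambda)\|<g(\lambda)$ on $\mathbb R$.

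**Lemma 1.** *Let $\mu_j$ be the nonzero eigenvalues of $L$, and let $\lambda_j=\alpha+\beta\mu_j$. Suppose that $0\le\rho<1$, that $\tau\le1/\overline\nu$, and that for all $j$,*

$$\|\Phi(\lambda_j)\|\le\rho\, g(\lambda_j),\qquad 0<\underline\nu\le\mu_jg(\lambda_j)\le\overline\nu.$$

*If $\|u_i+g^TZ_i\|\le\|\Phi Z_i\|$ for every robot at every step, then the velocities converge to a common limit, and*

$$\|\Pi V^t\|^2\le(\overline\nu/\underline\nu)\,\big(1-\tau\underline\nu(1-\rho^2)\big)^t\,\|\Pi V^0\|^2. \tag{3}$$

*In particular, every kernel ball contained in $\mathcal P_K$ flocks on every network.*

*Proof.* Put $W=g(S)LV$ and $\mathcal E(V)=\langle V,W\rangle$, and write $U=-W-\Delta$. Let $\phi_1,\dots,\phi_p$ be the rows of $\Phi$. The columns of $X$ lie in $\mathbf 1^\perp$, so diagonalizing $S$ gives

$$\|\Delta\|^2\le\sum_i\|\Phi Z_i\|^2=\sum_l\|\phi_l(S)X\|^2\le\rho^2\|W\|^2.$$

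Since $\tau\overline\nu\le1$ and $\|W\|^2\ge\underline\nu\,\mathcal E(V)$,

$$\begin{aligned}\mathcal E(V+\tau U)&\le\mathcal E(V)-2\tau\langle W,W+\Delta\rangle+\tau\|W+\Delta\|^2\\&=\mathcal E(V)-\tau(\|W\|^2-\|\Delta\|^2)\\&\le\big(1-\tau\underline\nu(1-\rho^2)\big)\mathcal E(V).\end{aligned}$$

Together with $\underline\nu\|\Pi V\|^2\le\mathcal E(V)\le\overline\nu\|\Pi V\|^2$, this yields (3). The accelerations decay geometrically, so $V^t$ converges. The last claim follows from $\|a^T\Phi Z_i\|\le\|\Phi Z_i\|$ for $\|a\|\le1$. ∎

### 4.2 Classes Outside Kernel Balls

We regard $\mathbb R\cup\{\infty\}$ as a circle. As $K$ is even, $\pi(\lambda)/\|\pi(\lambda)\|$ is continuous on it.

**Lemma 2.** *Let $\mathcal C\subset\mathcal P_K$ and $\Lambda\subseteq\mathbb R\cup\{\infty\}$ be nonempty and compact, and let $g\in\mathcal C$. At least one of the following holds.*

*(A) There is $\Phi\in\mathbb R^{K\times(K+1)}$, whose rows form a basis together with $g$, such that $\|\Phi\pi(\lambda)\|<g^T\pi(\lambda)$ on $\Lambda$ and*

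$$\mathcal C\subset\{sg+\Phi^Ta:\|a\|<s\}.$$

*(B) Every neighborhood of $\mathcal C$ contains filters $h_1,\dots,h_m$ with $\det T(B;h_1,\dots,h_m)=0$ for some real symmetric $B$. If $\infty\notin\Lambda$, the filters can be taken in $\mathcal C$.*

*Proof.* Consider two compact sets of symmetric matrices of trace one:

$$\{zz^T:\|z\|=1,\ h^Tz=0\text{ for some }h\in\mathcal C\},\qquad\Big\{\frac{\pi(\lambda)\pi(\lambda)^T}{\|\pi(\lambda)\|^2}:\lambda\in\Lambda\Big\}.$$

Suppose first that their convex hulls are disjoint. Separate them strictly, and subtract a multiple of the trace from the separating functional. This gives a quadratic form $Q$ that is negative definite on $h^\perp$ for each $h\in\mathcal C$, and positive at $\pi(\lambda)$ for each $\lambda\in\Lambda$.

Split $\mathbb R^{K+1}$ into $g^\perp$ and its $Q$-orthogonal line, on which $Q$ must be positive. After scaling $Q$,

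$$Q(z)=(g^Tz)^2-\|\Phi z\|^2,$$

where $z\mapsto(g^Tz,\Phi z)$ is bijective. The inequality on $\Lambda$ follows.

Write $h\in\mathcal C$ as $sg+\Phi^Ta$. If $a\ne0$, choose $z$ with $g^Tz=\|a\|^2$ and $\Phi z=-sa$. Then $z\ne0$ and $h^Tz=0$, so $Q(z)<0$, which reads $\|a\|<|s|$. This also holds if $a=0$, since $h\neq0$. Hence $h^T\pi(\lambda)$ has the sign of $s$ on $\Lambda$, so $s>0$. This proves (A).

Suppose now that the hulls meet. Padding with zero terms, we obtain

$$\sum_{i=1}^mz_iz_i^T=\sum_{j=1}^m\xi_j^2\,\pi(\lambda_j)\pi(\lambda_j)^T\ne0,\qquad h_i^Tz_i=0, \tag{4}$$

with $h_i\in\mathcal C$ and $\lambda_j\in\Lambda$.

If some $\lambda_j=\infty$, define a matrix $R_\delta$ by $[R_\delta\pi(\lambda)]_k=\lambda^k(1+\delta\lambda)^{K-k}$ for real $\lambda$. It tends to $I$ as $\delta\to0$. For small $\delta>0$, it maps $\pi(\infty)$ to a multiple of $\pi(1/\delta)$, and every other $\pi(\lambda_j)$ to a multiple of $\pi(\lambda_j/(1+\delta\lambda_j))$. Replace $z_i$ by $R_\delta z_i$ and $h_i$ by $R_\delta^{-T}h_i$. At the cost of an arbitrarily small change in the filters, (4) now holds with all $\lambda_j$ finite.

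The matrices with rows $z_i^T$ and with rows $\xi_j\pi(\lambda_j)^T$ have the same column Gram matrix. The first therefore equals an orthogonal matrix $O$ times the second. Set $B=O\operatorname{diag}(\lambda_j)O^T$ and $x=O\xi\ne0$. Then $z_i=([B^kx]_i)_{k=0}^K$, so $T(B)x=0$. ∎

**Lemma 3.** *Let $\theta\mapsto h_\theta$ be affine and map an open set $\mathcal O\subseteq\mathbb R^p$ into $\mathcal P_K$. Let $B$ be real symmetric. If $\det T(B;h_{\theta_1},\dots,h_{\theta_m})$ vanishes somewhere on $\mathcal O^m$, then it is negative somewhere on $\mathcal O^m$.*

*Proof.* The determinant is affine in each $\theta_i$, so it is a harmonic polynomial. It is positive when all $\theta_i$ equal one point of $\mathcal O$. Being nonconstant, it has no local minimum. ∎

### 4.3 Realization by Robots in the Plane

**Lemma 4.** *Let $h_1,\dots,h_m\in\mathcal P_K$, and let $B$ be real symmetric with $\det T(B;h_1,\dots,h_m)<0$. Then, on some disk network, some assignment of filters from $\{h_1,\dots,h_m\}$ diverges.*

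The construction starts from large clusters of robots that all see each other, which creates a highly repeated Laplacian eigenvalue. Small clusters at the edge of visibility then split that eigenvalue according to $B$.

*Proof.* **Step 1: Expansion in intervals.** By continuity, we may assume that $B$ is rational. Put $M=2m$, $h_{m+i}=h_i$ and

$$\widehat B=\frac12\begin{pmatrix}B&-B\\-B&B\end{pmatrix}.$$

For an integer interval $J\subseteq[M]$ with $|J|\ge2$, let $\Pi_J=\operatorname{diag}(\mathbf 1_J)-\mathbf 1_J\mathbf 1_J^T/|J|$. A symmetric matrix with zero row sums is determined by its entries $(i,j)$ with $i<j$. That entry of $\Pi_J$ is nonzero exactly when $\{i,\dots,j\}\subseteq J$. By triangularity, the $\Pi_J$ form a basis of these matrices. Hence $\widehat B=\sum_Jc_J\Pi_J$ with rational $c_J$.

For each $J\ne[M]$ with $c_J\ne0$, create a *probe* $q$ with interval $J_q=J$ and weight $w_q=|c_J|$. Call it *lower* if $c_J>0$ and *upper* if $c_J<0$. Add one lower probe with interval $[M]$ and weight $1$. Since $\Pi_{[M]}=\Pi$, there is $\gamma\in\mathbb R$ with

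$$\sum_{q\text{ lower}}w_q\Pi_{J_q}+\sum_{q\text{ upper}}w_q(\Pi-\Pi_{J_q})=\widehat B+\gamma\Pi. \tag{5}$$

**Step 2: Placement.** Put $M$ *core* sites at the points $\delta(s_i,s_i^2)$, where $s_i=i/(100M)$ and $\delta>0$ is small.

For a probe with interval $\{i_1,\dots,i_2\}$, take the line through the points of the parabola $(s,s^2)$ with abscissae $(i_1-\frac12)/(100M)$ and $(i_2+\frac12)/(100M)$. Its slope is in $(0,1/50]$. The point $(s_i,s_i^2)$ lies strictly below it if $i\in J_q$, and strictly above it otherwise. Scale the line by $\delta$. From its intersection with the vertical axis, move distance $1$ along the normal, downward for a lower probe and upward for an upper one. Place the probe there.

As $\delta\to0$, the unit disk around the probe, magnified by $1/\delta$, tends to a half-plane bounded by the original line. So, for small $\delta$, a lower probe sees exactly the core sites in $J_q$, and an upper probe sees exactly those outside $J_q$. Lower probes lie within $1/10$ of $(0,-1)$, and upper probes within $1/10$ of $(0,1)$.

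Add a *ballast* site at $(0,-3/2)$. It sees exactly the lower probes. The core sites all see each other, the graph of sites is connected, and no two sites are at distance exactly $1$.

For rational $\varepsilon>0$, give each site $a$ a mass $\omega_a$, equal to $1$ for a core site, $M$ for the ballast, and $\varepsilon w_q$ for probe $q$. Let $N$ be a common denominator of the masses. Replace site $a$ by $N\omega_a$ robots at distinct points, close enough to the site to preserve all adjacencies and non-adjacencies. The robots of core site $i$ use $h_i$, and all others use $h_1$. We write $h_a$ for the filter at site $a$.

On signals that are constant on each cluster, $L$ acts as $N\bar L$, where

$$[\bar Lx]_a=\sum_{a'\sim a}\omega_{a'}(x_a-x_{a'}).$$

Write $\bar L=L_0+\varepsilon L_1$, and choose the GSO $S=\varepsilon^{-1}(L/N-MI)-\gamma I$. On these signals it acts as

$$\bar S=\varepsilon^{-1}(L_0-MI)+L_1-\gamma I.$$

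It suffices to show that $T(\bar S)\bar L$ has a negative eigenvalue for small $\varepsilon$.

**Step 3: The limit of the GSO.** The core rows of $L_0$ compute $M\Pi x_{\rm core}$, and the ballast row is zero. For probes,

$$[L_0x]_q=\begin{cases}(M+|J_q|)x_q-\sum_{i\in J_q}x_i-Mx_{\rm ballast}&q\text{ lower},\\(M-|J_q|)x_q-\sum_{i\in[M]\setminus J_q}x_i&q\text{ upper}.\end{cases}$$

Thus $L_0$ is block triangular, and its eigenvalue $M$ has algebraic multiplicity $M-1$.

For $y\in\mathbf 1^\perp\subset\mathbb R^M$, let $\bar y_q$ be the mean of $y$ over $J_q$. Let $Ey$ be the signal equal to $y$ on the core, $0$ on the ballast, and $\bar y_q$ on probe $q$. Let $Cx=\Pi x_{\rm core}$. Substitution gives

$$L_0E=ME,\qquad CL_0=MC,\qquad CE=I\ \text{ on }\mathbf 1^\perp.$$

Hence $\operatorname{ran}E\oplus\ker C$ is an $L_0$-invariant decomposition, and $L_0-MI$ is invertible on $\ker C$.

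On the core, $[L_1Ey]_i=\sum_{q\sim i}w_q(y_i-\bar y_q)$. A lower probe contributes the vector $w_q\Pi_{J_q}y$. An upper probe contributes $w_q(y-\bar y_q\mathbf 1-\Pi_{J_q}y)$. Applying $\Pi$ and using (5), we get $CL_1E=\widehat B+\gamma I$ on $\mathbf 1^\perp$.

Let $\zeta=\pm\sqrt{-1}$, and write $\bar S-\zeta I$ in blocks for the decomposition above. The first diagonal block is the invertible matrix $\widehat B-\zeta I$ on $\mathbf 1^\perp$. The off-diagonal blocks do not depend on $\varepsilon$. The second diagonal block has an inverse of order $\varepsilon$. Block inversion therefore gives

$$(\bar S-\zeta I)^{-1}\to E(\widehat B-\zeta I)^{-1}C\qquad(\varepsilon\to0).$$

Put $g(\lambda)=(1+\lambda^2)^{K/2}$ and $f_a=h_a/g$, and let $b_a>0$ be the leading coefficient of $h_a$. By partial fractions, $f_a-b_a$ is a linear combination of positive powers of the two functions $(\lambda-\zeta)^{-1}$. Consequently,

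$$f_a(\bar S)\to b_aI+E\big(f_a(\widehat B)-b_aI\big)C. \tag{6}$$

**Step 4: Two signs.** Let $\Theta_\varepsilon=T(\bar S)g(\bar S)^{-1}$. Its row $a$ is row $a$ of $f_a(\bar S)$, so by (6) it has a limit $\Theta_0$. Each non-core column of $\Theta_0$, as well as the ballast row, has the diagonal entry $b_a$ as its only nonzero entry. Writing $\bar y$ for the mean of $y$, the core block is

$$y\mapsto\big([f_i(\widehat B)\Pi y]_i+b_i\bar y\big)_{i\in[M]}.$$

On vectors $(y,-y)$, this block acts as $T(B)g(B)^{-1}$, whose determinant is negative. On vectors $(y,y)$, it acts as

$$y\mapsto\big(d_i(y_i-\bar y)+b_i\bar y\big)_{i\in[m]},\qquad d_i=f_i(0)>0.$$

The determinant of this map is $(\prod_id_i)\,\frac1m\sum_ib_i/d_i>0$. Thus $\det\Theta_0<0$.

Now solve $\Theta_0x=\mathbf 1$. The ballast entry of $x$ is positive. The core part has the form $(y,y)$, with $y_i-\bar y=(1-b_i\bar y)/d_i$. Summing over $i$ gives $\bar y=(\sum_i1/d_i)/(\sum_ib_i/d_i)>0$. The probe masses tend to zero, so for small $\varepsilon$,

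$$\det\Theta_\varepsilon<0,\qquad\omega^T\Theta_\varepsilon^{-1}\mathbf 1>0. \tag{7}$$

**Step 5: The unstable mode.** Fix such an $\varepsilon$. The matrix $Y=g(\bar S)\bar L$ is self-adjoint and positive semidefinite for the $\omega$-weighted inner product, and its kernel is spanned by $\mathbf 1$. Its adjugate is therefore $c\,\mathbf 1\omega^T$ with $c>0$. Let

$$\chi(s)=\det\big(sI+T(\bar S)\bar L\big)=\det(sI+\Theta_\varepsilon Y).$$

Then $\chi(0)=0$, and by (7),

$$\chi'(0)=\operatorname{tr}\big(\operatorname{adj}Y\operatorname{adj}\Theta_\varepsilon\big)=c\,\det\Theta_\varepsilon\;\omega^T\Theta_\varepsilon^{-1}\mathbf 1<0. \tag{8}$$

Since $\chi(s)\to+\infty$ as $s\to+\infty$, it has a root $s>0$. Hence $-Ns$ is an eigenvalue of $T(S)L$. ∎

**Remark 1.** No two robots in this construction are at distance exactly $1$. Start along the unstable mode with arbitrarily small velocities, and let the robots move. Their displacements are bounded by a constant times their current velocities. The graph thus stays unchanged until the velocity differences reach a fixed positive size, so the flock is also unstable when the graph follows the positions.

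### 4.4 Convergence Analysis

**Theorem 1.** *Let $K\ge2$ be even, and let $\mathcal C\subset\mathcal P_K$ be nonempty and compact. With GSOs ranging over (1), the following are equivalent.*

*(i) Some open neighborhood of $\mathcal C$ in $\mathcal P_K$ has a rescaling from which no fixed assignment diverges on any disk network.*

*(ii) Some open neighborhood of $\mathcal C$ in $\mathcal P_K$ has a rescaling that flocks on every network.*

*(iii) Some rescaling of $\mathcal C$ lies in a kernel ball contained in $\mathcal P_K$.*

*Proof.* Clearly (ii) implies (i).

Assume (i), and apply Lemma 2 with $\Lambda=\mathbb R\cup\{\infty\}$. In case (B), Lemma 3 yields filters in the given neighborhood with $\det T(B)<0$. Rescaling multiplies the rows of $T(B)$ by positive numbers, so the determinant stays negative. Lemma 4 then contradicts (i). Hence (A) holds. This gives $\mathcal B(g,\Phi)\subset\mathcal P_K$, and the gain $1/s$ maps each filter of $\mathcal C$ into this ball.

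Assume (iii). Multiply $\Phi$ by $1+\delta$ and append the rows of $\delta I$. The new kernel ball contains the old one in its interior, and it lies in $\mathcal P_K$ for small $\delta>0$. The positive multiples of its interior points form an open neighborhood of $\mathcal C$. That neighborhood can be rescaled into the new ball, so Lemma 1 gives (ii). ∎

Thus, up to gains and a margin, ruling out frozen planar counterexamples already guarantees flocking on all weighted graphs under arbitrary retraining. Moreover, the cone over a kernel ball is convex. Hence the convex hull of a class satisfying Theorem 1 satisfies it as well.

We turn to norm constraints. Let $\|\cdot\|_\diamond$ be a norm on $\mathbb R^p$. Its *Banach–Mazur distance* $d$ to Euclidean space is the least number for which some linear map $\Gamma$ satisfies

$$\|\theta\|_\diamond\le\|\Gamma\theta\|\le d\,\|\theta\|_\diamond\quad\text{for all }\theta.$$

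Call an affine map $\theta\mapsto h_\theta$ a *valid parametrization* if it sends the closed unit ball into $\mathcal P_K$ for some even $K$. Every parameter in that ball then works on every network when shared.

**Theorem 2.** *(a) For every valid parametrization, the class $\{h_\theta:\|\theta\|_\diamond\le1/d\}$ flocks on every network, without rescaling.*

*(b) For every $r$ with $1/d<r\le1$, there are a valid parametrization and a disk network with $S=L$ on which some assignment with all $\|\theta_i\|_\diamond<r$ diverges.*

*Proof.* (a) The ellipsoid $\{\theta:\|\Gamma\theta\|\le1\}$ contains the ball of radius $1/d$ and lies in the unit ball. Its image is a kernel ball in $\mathcal P_K$, and Lemma 1 applies.

(b) Choose $r'<r$ and $\delta\in(0,1)$ with $(1-\delta)r'>1/d$. Choose vectors $\psi_1,\dots,\psi_q$ of dual norm below $1$, forming a set closed under negation, such that

$$\max_j\psi_j^T\theta\ge(1-\delta)\|\theta\|_\diamond\quad\text{for all }\theta.$$

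Let $\ell_1,\dots,\ell_q$ be the Lagrange polynomials for the nodes $1,\dots,q$, and set

$$h_\theta=\sum_{j=1}^q(1+\psi_j^T\theta)\,\ell_j^2,\qquad g=h_0. \tag{9}$$

This parametrization is valid, with $K=2q-2$. Apply Lemma 2 to $\mathcal C=\{h_\theta:\|\theta\|_\diamond\le r'\}$ and $\Lambda=[q]$.

Suppose that (A) holds. Then $h_\theta=(1+\sigma^T\theta)g+\Phi^T\Gamma\theta$ for some vector $\sigma$ and matrix $\Gamma$, and $\|\Gamma\theta\|<1+\sigma^T\theta$ whenever $\|\theta\|_\diamond\le r'$. Applying this to both $\theta$ and $-\theta$, and using homogeneity, we get $\|\Gamma\theta\|\le\|\theta\|_\diamond/r'$ for all $\theta$.

Evaluating at $j$, where $g(j)=1$ and $\|\Phi(j)\|<1$, gives

$$\psi_j^T\theta=\sigma^T\theta+\Phi(j)^T\Gamma\theta.$$

Subtracting the corresponding identity for $-\psi_j$ shows that $\psi_j^T\theta\le\|\Gamma\theta\|$. Hence $(1-\delta)\|\theta\|_\diamond\le\|\Gamma\theta\|$. It follows that $d\le1/((1-\delta)r')<d$, a contradiction.

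So (B) holds with filters in $\mathcal C$. Lemma 3 yields parameters of norm below $r$ with $\det T(B)<0$. Lemma 4 yields divergence on a disk network with GSO $\alpha I+\beta L$. Finally, $\theta\mapsto h_\theta(\alpha+\beta\lambda)$ is also valid, and it produces the same dynamics with GSO $L$. ∎

In particular, a norm makes validation with shared parameters sufficient, for all affine parametrizations, exactly when it comes from an inner product. For an entrywise bound on $p$ parameters, $d=\sqrt p$. For the nuclear norm on $p_1\times p_2$ arrays, $d=\sqrt{\min(p_1,p_2)}$ (see [Tomczak-Jaegermann, 1989]).

**Corollary 1.** *For $g\in\mathcal P_K$, let $\mathcal C_\varepsilon(g)=\{h\in\mathbb R^{K+1}:|h-g|\le\varepsilon g\text{ on }\mathbb R\}$. If $\varepsilon<1/\sqrt{K+1}$, this class flocks on every network. If $K\ge6$ is even and $\varepsilon>2/\sqrt K$, then for some $g\in\mathcal P_K$, an assignment from $\mathcal C_\varepsilon(g)$ diverges on a disk network with $S=L$.*

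*Proof.* John's theorem states that $d\le\sqrt p$ for every norm on $\mathbb R^p$ [John, 1948]. For the first claim, apply Theorem 2(a) to the norm $\sup_\lambda|\theta(\lambda)|/g(\lambda)$ on $\mathbb R^{K+1}$ and the valid parametrization $h_\theta=g+\varepsilon\sqrt{K+1}\,\theta$.

For the second, take the maximum norm in dimension $p=\lfloor(K+2)/4\rfloor\ge\max(2,K/4)$, and let $r=\min(\varepsilon,1)>1/\sqrt p$. In (9), use the $2p$ signed coordinate vectors multiplied by $1-\delta$, together with $0$ if $K=4p$. The resulting order is $K$, and $|h_\theta-g|\le\|\theta\|_\infty\, g$. The final affine substitution preserves this bound. ∎

## 5 Extensions

We first consider **nonlinear controllers**. Let $g$ be positive on a compact interval $\Lambda$, and let $\rho=\max_\Lambda\|\Phi(\lambda)\|/g(\lambda)>0$. Let $\varphi$ be a feature map of the Gaussian kernel $\exp(-\|\Phi(Z-Z')\|^2/2)$. In the manner of the half-convex models of [Cohen and Agmon, 2021], add a convexified A-GNN to the fixed filter:

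$$u_i=-g^TZ_i-A_i\big(\varphi(Z_i)-\varphi(0)\big). \tag{10}$$

Here $A_i$ is a linear map from the feature space to $\mathbb R^F$.

**Theorem 3.** *Consider networks whose GSO has its eigenvalues on $\mathbf 1^\perp$ in $\Lambda$. If $R<1/\rho$, the controllers (10) flock on all of them, under arbitrary independent retraining with $\|A_i^t\|_2\le R$. If $R>1/\rho$, then on one of them a single shared $A$ with $\|A\|_*\le R$ has an equilibrium with unequal velocities.*

*Proof.* We have

$$\|\varphi(Z)-\varphi(0)\|^2=2\big(1-e^{-\|\Phi Z\|^2/2}\big)\le\|\Phi Z\|^2.$$

The first claim is thus Lemma 1, applied with $R\Phi$.

For the second, take two adjacent robots and $S=L+(\lambda-2)I$, where $\lambda$ attains $\rho$. Choose unequal velocities for which $Z_1=-Z_2=Z=\varepsilon\pi(\lambda)e_1^T$. Put $o=(\varphi(Z)-\varphi(-Z))/2$. Then

$$\langle o,\varphi(\pm Z)-\varphi(0)\rangle=\pm\|o\|^2,\qquad\|o\|^2=\tfrac12\big(1-e^{-2\|\Phi Z\|^2}\big).$$

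The rank-one map $A=-g^TZ\,\langle o,\cdot\rangle/\|o\|^2$ makes both accelerations zero. Its nuclear norm tends to $1/\rho$ as $\varepsilon\to0$. ∎

So the worst-case loss of Theorem 2 does not arise when the nuclear norm is imposed on this output map. Its ball can even be enlarged to the spectral norm ball without changing the critical radius.

Next, consider **time-delayed A-GNNs** [Tolstaya et al., 2020], in which row $k$ of $Z_i$ is $[S^kLV^{t-k}]_i$. The swarms of Lemma 4 still diverge, for every $\tau$. Indeed, a nonconstant solution proportional to $(1+\tau Ns)^t$ exists at every positive root of

$$\det\Big(sI+T\big(\bar S/(1+\tau Ns)\big)\bar L\Big).$$

This function vanishes at $0$ and tends to $+\infty$. Since $\det(T(\cdot)\bar L)$ vanishes identically, its derivative at $0$ is still (8). It therefore has a positive root.

Finally, consider **topology changes**. Suppose that all networks encountered satisfy Lemma 1 with the same constants. Applying the lemma between consecutive changes shows that each change multiplies the bound (3) by at most $\overline\nu/\underline\nu$. Convergence stays geometric if changes are at least $t_0$ steps apart, where

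$$(\overline\nu/\underline\nu)\big(1-\tau\underline\nu(1-\rho^2)\big)^{t_0}<1.$$

## 6 Distributed Online Convex Optimization

When local losses are arbitrary convex functions, every assignment must be reckoned with. Under the losses $\|\theta-\theta_i\|^2/(2\eta)$, one local gradient step of size $\eta$ takes robot $i$ to $\theta_i$, where it remains. The divergent swarms of Theorem 2 are thus reachable from a shared initialization. Alg. 1 prevents divergence by a local projection.

> **Algorithm 1** Independent Retraining in a Kernel Ball
>
> **Input:** An offline filter $g$, a matrix $\Phi$ with $\mathcal B(g,\Phi)\subset\mathcal P_K$, and step sizes $\eta^t$.
>
> Each robot $i$ sets $a_i=0$ and repeats, for $t=1,2,\dots$:
>
> 1. Form $Z_i$ and apply $u_i=-(g+\Phi^Ta_i)^TZ_i$.
> 2. Observe the local loss $\mathcal J_i^t$ and compute $a=a_i-\eta^t\nabla\mathcal J_i^t(a_i)$.
> 3. Set $a_i=a/\max(1,\|a\|)$.

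For $\tau\le1/\overline\nu$, the bound (3) holds whatever the losses and step sizes are. The usual regret guarantee for the realized losses is retained. If they are convex with gradients bounded by $G$, the steps $\eta^t=2/(G\sqrt t)$ give regret at most $3G\sqrt t$ against every fixed point of the ball [Zinkevich, 2003]. By Theorem 1, every compact class that is safe in the sense of that theorem fits, up to gains, in a ball of this form.

## 7 Examples on Flocking Swarms

**Six robots on a line.** Take the path on six vertices, with $S=L$ and

$$h_1=\lambda^2-2\lambda+2,\qquad h_2=4\lambda-\lambda^2,\qquad h_3=\lambda^2-6\lambda+10.$$

Each filter is positive on $(0,4)$, which contains the nonzero Laplacian eigenvalues, so each works when shared. Assign $h_1,h_2,h_3,h_3,h_2,h_1$ along the path. For $V=(7,6,4,3,1,0)^T$,

$$X=(1,1,-1,1,-1,-1)^T,\quad LX=(0,2,-4,4,-2,0)^T,\quad L^2X=(-2,8,-14,14,-8,2)^T.$$

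All six accelerations vanish. Adding a large multiple of $(\lambda-2)^2(\lambda^2-4\lambda+1)^2$ puts the filters in $\mathcal P_6$ without changing these accelerations.

**A sharp threshold for three filters.** Two positive filters can always be mixed, since the segment between them is a kernel ball. For three, let $\ell_1,\ell_2,\ell_3$ be the Lagrange polynomials for the nodes $1,2,3$, and put

$$g=\sum_j\ell_j^2,\qquad h_i=g+(\kappa-1)\ell_i^2,\qquad\kappa\ge1.$$

Filter $i$ boosts frequency $i$ by the factor $\kappa$. All three filters lie in the kernel ball with center $\frac{\kappa+2}3g$ and

$$\Phi(\lambda)=(\kappa-1)\sqrt{2/3}\;\big(\ell_j(\lambda)^2-g(\lambda)/3\big)_{j=1}^3.$$

Here $\|\Phi(\lambda)\|\le\frac23(\kappa-1)g(\lambda)$, so by Lemma 1 the class flocks on every network when $\kappa<4$.

Conversely, let $O=\frac23\mathbf 1\mathbf 1^T-I$ and $B=O\operatorname{diag}(1,2,3)O$. Then $T(B)O=\frac23\mathbf 1\mathbf 1^T-\frac{\kappa+2}3I$, so

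$$\det T(B)=(4-\kappa)(\kappa+2)^2/27.$$

By Lemma 4, when $\kappa>4$, every rescaling of the class has a divergent assignment on some disk network.

## 8 Conclusions and Future Work

For velocity alignment by scalar positive filters, we showed that the compact classes permitting independent retraining are, up to gains and a margin, the subsets of positive kernel balls. Any other norm constraint loses exactly its Banach–Mazur distance in the worst case. Both limits are already attained by robots in the plane with unweighted visibility graphs.

Three questions remain open. First, the necessity part of Theorem 1 uses the freedom to shift and scale the Laplacian. For a prescribed class and a single prescribed normalization, we prove only sufficiency. Second, our divergent swarms contain dense clusters, and a minimum spacing between robots might admit larger safe classes. Third, we have not characterized safe classes with matrix-valued taps, with nonlinearities between communication rounds, or under arbitrarily fast topology changes.
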